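# The Logarithmic Factor in Fixed-Budget Combinatorial Pure Exploration: Tight Bounds for Regular Planning Trees and for Bounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gabillon et al. [2016] introduced a complexity $H$ for combinatorial pure exploration with $K$ arms. The error exponent guaranteed by their fixed-budget algorithm can fall short of $1/H$ by a factor $\log K$. We ask how much of this factor is necessary on a given decision space, in the worst case over rewards in $[-1,1]$ and as the budget grows. For planning in a complete $b$-ary tree of depth $h$, the necessary factor is $\Theta(\log K/\log 2h)$. On certain trees of polynomial growth it is $\Theta(\log\log K)$. For every decision space of bounded width it is $\Theta(\log\sigma)$, where $\sigma$ is the largest number of vertices of a simplex face of the decision polytope and the constants depend on the width. One algorithm, defined for all decision spaces, attains these bounds. We make no claim about its running time.

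## 1 Introduction

In combinatorial pure exploration, a learner pulls individual arms in order to find the member of a set family with the largest total mean [Chen et al., 2014]. Gabillon et al. [2016] observed that a suboptimal set can be discarded by comparing it with its *complement*, the better set that is easiest to tell apart from it. This leads to a complexity $H$ that they illustrate, among other examples, on planning in a tree. With fixed confidence $\delta$, they use $O(H\log(HK/\delta))$ pulls. With a fixed budget $n$ and rewards in $[0,1]$, their error probability is at most

$$2K^2\exp\Big(-\frac{n-K}{32\,\overline{\log}(K)\,\overline H}\Big),\tag{1}$$

where $\overline{\log}(K)=\Theta(\log K)$ and $\overline H\le H\le\overline H\log(eK)$. The second guarantee can thus lose a factor $\log K$ against the first.

This loss is understood in two basic cases. It is unavoidable in best-arm identification [Carpentier and Locatelli, 2016], and avoidable when each arm is classified separately [Locatelli et al., 2016]. The later combinatorial algorithms of Cao and Krishnamurthy [2019] and Katz-Samuels et al. [2020] use other complexity measures, which can be much smaller than $H$, but their fixed-budget bounds retain a logarithmic factor. So does the reduction from fixed budget to fixed confidence of Balagopalan et al. [2026]. Komiyama et al. [2022] and Degenne [2023] bound the best achievable factor through a one-shot allocation game. For best-arm identification, Komiyama et al. [2025] show that this game is accurate up to a constant. These works do not evaluate the factor on combinatorial decision spaces.

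We prove three results.

- On every decision space, the factor is at most of the order of a combinatorial quantity $\Lambda$, which measures how quickly exchanges between decision sets spread over the arms (Theorem 1).
- Consider a planning tree with $b_t$ actions available $t$ steps before the end. Under a growth condition that complete trees satisfy, the factor is $\Theta(\sum_t\log b_t/\log 2t)$ (Theorem 2). On complete trees, the $\log K$ in (1) can therefore be divided by the logarithm of the horizon, relative to $H$, and by no more.
- For bounded width, the factor is of the order of the logarithm of the largest simplex face (Theorem 3). In this sense, an embedded best-arm problem is the only obstruction.

## 2 Problem Formulation

There are $K$ arms with independent rewards in $[-1,1]$ and mean vector $\mu$. The decision space $\mathcal C$ is a family of sets of arms, and each arm belongs to some but not all of them. Write $x(U)=\sum_{i\in U}x_i$, and let $\oplus$ denote symmetric difference. An *instance* is a choice of reward distributions for which $\mu$ has a unique maximizer $U^*\in\mathcal C$. After at most $n$ pulls the learner returns a set, which differs from $U^*$ with probability $e_n$. Logarithms are natural unless indicated.

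For any $x\in\mathbb R^K$, define

$$R_U(x)=\max\Big\{0,\ \max_{V\ne U}\frac{x(V)-x(U)}{|U\oplus V|}\Big\},\qquad G_i(x)=\min_{U\ni i,\ V\not\ni i}\max\{R_U(x),R_V(x)\},$$

where $U,V$ range over $\mathcal C$. If $R_U(x)>0$, the complement $\mathsf C_U$ is a closest set attaining this ratio. By Lemma 3 of Gabillon et al. [2016], their complexity of arm $i$ is $H_i=G_i(\mu)^{-2}$, and $G_i$ is called the *simplicity* of the arm. Set $H=H(\mu)=\sum_iH_i$ and $\overline H=\max_k kH_{(k)}$, where $H_{(1)}\ge\dots\ge H_{(K)}$. Since $G_i(\mu)\le1$, we have $H\ge K$.

**Definition 1.** The *price* $\Gamma(\mathcal C)$ is the infimum of the $\gamma>0$ for which some strategy satisfies, on every instance,

$$\liminf_{n\to\infty}\frac1n\log\frac1{e_n}\ge\frac1{\gamma H}.$$

This is the minimax difficulty ratio of Degenne [2023] with benchmark $H$. Bound (1) gives $\Gamma(\mathcal C)=O(\log K)$.

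## 3 Definition of the Number of Scales

Following Gabillon et al. [2016], distinct $U,V\in\mathcal C$ are *independent* if no nonempty proper subset $S$ of $U\oplus V$ has both $U\oplus S\in\mathcal C$ and $V\oplus S\in\mathcal C$. We then call $U\oplus V$ an *exchange at $U$*. As noted in their Appendix F, every exchange has size at most the width of $\mathcal C$ defined by Chen et al. [2014].

Let $\nu(s)$ be the maximum, over arms $i$, of the number of arms covered by the exchanges of size at most $s$ that contain $i$. For $k\ge1$, let $r(k)=\min\{s:\nu(s)>k\}$, with $\min\varnothing=\infty$. The function $r$ is nondecreasing and at least $2$.

**Definition 2.** Let $k_0=1$ and $k_{m+1}=k_m\,r(k_m)$. The *number of scales* up to $t\ge1$ is $\Lambda(t)=\min\{m:k_m>t\}$. The *local degree* $D\le K$ is the maximum, over $U\in\mathcal C$ and arms $i$, of the number of arms covered by the exchanges at $U$ that contain $i$.

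We always have $\Lambda(t)\le1+\log_2t$. The number of scales is smaller when only long exchanges can link an arm to many others.

## 4 Learning Algorithm

The algorithm takes a number of levels $M$ and a radius function $\beta$. We use two tunings:

$$\text{(a) } M=\Lambda(K),\ \ \beta(s)=\sqrt{8\log(n)/s};\qquad\qquad\text{(b) } M=7\Lambda(D),\ \ \beta(s)=1/n.$$

**The allocation.** Let $x$ be the vector of empirical means and $T_j$ the number of pulls of arm $j$. Put $a_j=G_j(x)$ and $\beta_j=\beta(T_j)$. Call arm $j$ *unsettled* if $a_j\le4\beta_j$. Let $\theta_0$ be the largest value of $4\beta_j$ over unsettled arms, or $\min_ja_j$ if there are none. Define

$$\psi(\theta)=\sum_j\frac{\theta^2}{\max(a_j,\theta)^2}.$$

This function is continuous and nondecreasing, eventually equals $K$, and has $\psi(\theta_0)\ge1$. For $m=0,\dots,M$, let $\theta_m$ be the least $\theta\ge\theta_0$ with $\psi(\theta)\ge k_m$. Define two distributions over the arms:

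$$p^m_j=\frac{\theta_m^2}{\psi(\theta_m)\max(a_j,\theta_m)^2},\qquad q^m_j=\sum_ip^m_i\,\frac{\mathbf 1\{j\in Z^m_i\}}{|Z_i^m|}.$$

For $m<M$, the set $Z_i^m$ is the union of $\{i\}$ and all exchanges that contain $i$ and have size less than $r(k_m)$. For $m=M$, it is the set given by Proposition 4 in Appendix A. If $k_m>K$, we instead set $\theta_m=\infty$ and $\psi(\theta_m)=K$, and take $p^m$ and $q^m$ uniform.

Rank the arms by increasing $a_j$. Let $u$ be the distribution with $u_j\propto1/\mathrm{rank}(j)$, as in Successive Rejects [Audibert et al., 2010]. The allocation is

$$w=\frac u2+\frac1{4(M+1)}\sum_{m=0}^M(p^m+q^m).$$

**The procedure.** Pull each arm once and give it credit $0$. Then repeat the following $\lfloor(n-K)/2\rfloor$ times.

1. Compute $w$ and record a maximizer of $x$.
2. If some arm is unsettled, pull an unsettled arm with the largest $\beta_j$.
3. Add $w_j$ to the credit of each arm $j$. Pull each arm whose credit is at least $1$, and subtract $1$ from its credit.

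Return the set recorded most often. At most $n$ pulls are used. The principle of tracking a one-shot allocation is due to Komiyama et al. [2022, 2025].

**Theorem 1.** *There is an absolute constant $c$ such that, for every decision space, every instance and every $n\ge3$ with $n\ge cH\log n$, the two tunings give*

$$\text{(a) } e_n\le2\exp\Big(-\frac{n}{c\min\{\Lambda(K)H,\ \overline H\log(eK)\}}\Big),\qquad\text{(b) } e_n\le(en)^{K/8}\exp\Big(-\frac n{c\,\Lambda(D)H}\Big).$$

*In particular, $\Gamma(\mathcal C)\le c\,\Lambda(D)\le c\,(1+\log_2D)$.*

Up to a constant, the exponent in (a) is never worse than that of (1).

**Corollary 1.** *For source-to-sink paths in an acyclic graph, and for perfect matchings, the price is $O(\log K/\log\log K)$ on graphs of bounded degree. It is $O(\log\log K)$ on subgraphs of a grid of fixed dimension.*

*Proof.* Every exchange is a single cycle of the underlying graph. For bounded degree, this gives $r(k)=\Omega(\log k)$. After $O(\sqrt{\log K})$ steps, each further step of the recursion therefore multiplies $k_m$ by $\Omega(\sqrt{\log K})$. In a grid, $r(k)=k^{\Omega(1)}$, so $\log k_m$ grows geometrically. □

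## 5 Matching Lower Bounds

### 5.1 Planning trees

Consider a tree of depth $h$ in which every node at height $t$ has $b_t\ge1$ children, with $b_h\ge2$. The arms are the edges, and the decision sets are the root-to-leaf paths. Put $B_t=b_1\cdots b_t$ and $B_0=1$.

**Theorem 2.** *Suppose that $\sum_{t=1}^ht^7/B_{t-1}\le A$. Then, with constants depending only on $A$,*

$$\Gamma(\mathcal C)=\Theta\big(\Lambda(K)\big)=\Theta\Big(\sum_{t=1}^h\frac{\log b_t}{\log2t}\Big).$$

Complete $b$-ary trees satisfy the assumption with an absolute constant $A$. Their price is $\Theta(\log K/\log 2h)$, which is $\Theta(\log K/\log\log K)$ for binary trees.

For a second example, let $h$ be a power of two. Take $b_t=2^9$ for $t=1,2,4,\dots,h$ and $b_t=1$ otherwise. Then $B_{t-1}\ge t^9$, and the price is $\Theta(\log\log K)$.

The hard instances rely on complements. Their costs are placed so that a typical path can be improved by changing its last few actions. This keeps $H$ small although the path is far from the optimal one.

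### 5.2 Bounded width

Identify sets with their indicator vectors. Let $\sigma\ge2$ be the largest number of vertices of a face of $\mathrm{conv}(\mathcal C)$ that is a simplex.

**Theorem 3.** *Suppose that every exchange has size at most $\ell$, as is the case if $\mathrm{width}(\mathcal C)\le\ell$. Then, with constants depending only on $\ell$,*

$$\Gamma(\mathcal C)=\Theta(\log\sigma)=\Theta(\log 2D).$$

For bounded width, Theorem 3 of Gabillon et al. [2016] implies that $H$ has the same order as the gap complexity in the fixed-confidence lower bound of Chen et al. [2014]. In this case, the price measures the loss from fixing the budget against an optimal benchmark.

## 6 Discussion

Theorem 3 fails without a bound on the exchanges. The polytope of a planning tree is itself a simplex, yet the price can be as small as $\log\log K$. The lower bound in Theorem 3 also uses means of both signs, whereas Theorem 2 transfers to rewards in $[0,1]$ because all paths have the same length.

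We do not claim that $\Lambda(D)$ is tight on every decision space. In particular, we do not know whether paths in the planar grid have constant price. Nor does Theorem 1 dominate bounds stated with other complexity measures. The lower bounds apply to all strategies.

## A Stability Properties of the Simplicity

This appendix bounds the change in $G_i$ under a perturbation of the means. Let $\chi_U$ be the vector equal to $1$ on $U$ and $-1$ elsewhere.

Part (i) of the first proposition identifies $G_i$ with a radius of the kind studied by W. Huang et al. [2018]. Parts (ii) and (iii) are Proposition 4 and Lemma 2 of Gabillon et al. [2016]. We give short proofs that allow ties.

**Proposition 1.** *Let $x\in\mathbb R^K$, $U\in\mathcal C$ and $t\ge0$.*

*(i) The following are equivalent: $R_U(x)\le t$; $U$ maximizes $x+t\chi_U$; $U$ maximizes some $y$ with $\|y-x\|_\infty\le t$.*

*(ii) If $R_U(x)>0$, then $R_{\mathsf C_U}(x)\le R_U(x)$. Hence $G_j(x)\le R_U(x)$ for all $j\in U\oplus\mathsf C_U$.*

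*(iii) If $R_U(x)>0$, then $U\oplus\mathsf C_U$ is an exchange.*

*Proof.* (i) Adding $t\chi_U$ increases $x(U)-x(V)$ by $t|U\oplus V|$, and no perturbation of size $t$ increases it by more.

(ii) Otherwise, by the triangle inequality, the complement of $\mathsf C_U$ would give $U$ a ratio larger than $R_U(x)$.

(iii) Otherwise $U\oplus\mathsf C_U$ splits into two nonempty sets $S$ with $U\oplus S\in\mathcal C$. Its ratio is a weighted average of theirs, so a closer set attains $R_U(x)$. □

The next proposition shows that an arm with large simplicity tolerates a proportionally large error.

**Proposition 2.** *Let $a_j=G_j(x)$ and $\theta>0$. Suppose that $|x'_j-x_j|\le\frac12\max(a_j,\theta)$ for all $j$. Then every maximizer $V$ of $x'$ has $R_V(x)\le\theta/2$, and $G_i(x')\le\frac32\max(a_i,\theta)$ for all $i$.*

*Proof.* **Step 1.** Let $t>0$ and suppose that $|y_j-x_j|\le\max(a_j/2,t)$ for all $j$. We claim that every maximizer $V$ of $y$ has $R_V(x)\le t$. If $R_V(x)>t$, Proposition 1(ii) gives $|y_j-x_j|<R_V(x)$ on $V\oplus\mathsf C_V$. Then $y(\mathsf C_V)>y(V)$, a contradiction. Taking $t=\theta/2$ proves the first statement.

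**Step 2.** Let $t=\max(a_i,\theta)$, and take any $W$ with $R_W(x)\le t$. Let $y$ equal $x+t\chi_W$ on the arms with $a_j\le t$, and $x'$ elsewhere. Then $\|y-x'\|_\infty\le3t/2$.

By Step 1, a maximizer $V$ of $y$ has $R_V(x)\le t$. By the definition of $G_j$, every $j\in V\oplus W$ then has $a_j\le t$. Thus $y=x+t\chi_W$ on $V\oplus W$, which gives $y(W)\ge y(V)$. So $W$ maximizes $y$, and $R_W(x')\le3t/2$. Such sets $W$ exist both with and without arm $i$, which proves the second statement. □

An arbitrary perturbation acts on $G_i$ only through its averages over the exchanges containing $i$.

**Proposition 3.** *For all $y,y'\in\mathbb R^K$,*

$$|G_i(y)-G_i(y')|\le\max_{\text{exchanges }S\ni i}\ \frac1{|S|}\sum_{j\in S}|y_j-y'_j|.$$

*Proof.* We show that at every $x$, we have $G_i(x)=(x(V)-x(U))/|U\oplus V|$ for some independent $U,V$ that differ on $i$.

**Case 1)** $G_i(x)=0$. Take a closest pair of maximizers that differ on $i$. If $U\oplus S$ and $V\oplus S$ belong to $\mathcal C$ for some $S\subseteq U\oplus V$, their values sum to $x(U)+x(V)$, so both are maximizers. By minimality, the pair is independent.

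**Case 2)** $G_i(x)>0$. All maximizers agree on $i$. Start from a set $W$ that disagrees with them on $i$ and has $R_W(x)=G_i(x)$. Successive complements lead to a maximizer. At the first step $(U,\mathsf C_U)$ that changes $i$, Proposition 1(ii) gives $G_i(x)\le R_U(x)\le R_W(x)$. This pair is independent by Proposition 1(iii).

On the segment from $y$ to $y'$, the continuous function $G_i$ therefore always equals one of finitely many affine functions. It is piecewise affine, and each slope obeys the stated bound. □

The last proposition depends only on the local degree. It uses the sensitivity theorem: a Boolean function of sensitivity $s$ has block sensitivity at most $2s^4$ [H. Huang, 2019]. The construction of a certificate from disjoint blocks follows Nisan [1991].

**Proposition 4.** *For every $x$ and $i$, there is a nonempty set $Z$ of at most $4D^5$ arms such that*

$$G_i(\lambda)\le G_i(x)+\max_{j\in Z}|\lambda_j-x_j|\qquad\text{for all }\lambda\in\mathbb R^K.$$

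*Proof.* Let $\widehat U(y)$ be the maximizer of $y$ with the largest $\sum_{j\in U}2^{-j}$, and put $f(y)=\mathbf 1\{i\in\widehat U(y)\}$.

**Step 1.** We show that at any $y$, at most $D$ coordinates can change $f$ on their own. Let $y'$ differ from $y$ only at $k$, with $U=\widehat U(y)\ne V=\widehat U(y')$.

No nonempty $S\subseteq(U\oplus V)\setminus\{k\}$ has $U\oplus S,V\oplus S\in\mathcal C$. Indeed, flipping $S$ changes the pair (value, tie-breaker) by opposite nonzero amounts for $U$ under $y$ and for $V$ under $y'$, so it would improve one of them. It follows that $U\oplus V$ is an exchange at $U$ containing $k$. If $f(y')\ne f(y)$, it also contains $i$.

**Step 2.** Fix $y$. Call a set of coordinates a *block* if some change of $y$ within it changes $f$. A minimal block has size at most $D$, by Step 1 applied at the changed point.

Take a maximal family of disjoint minimal blocks, with one witnessing change for each, and let $Z(y)$ be their union. Choosing between the original and the changed value in each coordinate of $Z(y)$ defines a Boolean function of sensitivity at most $D$. Hence the family has at most $2D^4$ blocks, and $|Z(y)|\le2D^5$. By maximality, $f$ is constant on the vectors that agree with $y$ on $Z(y)$. Since $f$ is not constant, $Z(y)\ne\varnothing$.

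**Step 3.** Let $t>G_i(x)$. There are $U\ni i$ and $V\not\ni i$ that uniquely maximize $y=x+t\chi_U$ and $y'=x+t\chi_V$, respectively. Put $Z=Z(y)\cup Z(y')$.

Overwriting $\lambda$ on $Z$ by $y$, or by $y'$, moves it by at most $t+\max_{j\in Z}|\lambda_j-x_j|$. The first vector obtained has a maximizer containing $i$, and the second has one avoiding $i$. Proposition 1(i) gives the claim with $t$ in place of $G_i(x)$. As there are finitely many sets $Z$, one of them works along a sequence $t\downarrow G_i(x)$. □

## B Fixed Budget Upper Bound: Proof of Theorem 1

We show that most rounds that record a wrong set need a large weighted deviation. We then bound the total deviation.

### B.1 A single round

Fix a round. In this appendix, $G_i$ without an argument means $G_i(\mu)$. Define

$$d_j=(|x_j-\mu_j|-\beta_j)_+,\qquad J=\{j:d_j>\tfrac14\max(a_j,\theta_0)\},\qquad\mathrm{cost}(p)=\sum_jp_jd_j^2.$$

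The choice of $\theta_0$ ensures that $\beta_j\le\frac14\max(a_j,\theta_0)$ for all $j$. Consequently,

$$|x_j-\mu_j|\le\tfrac12\max(a_j,\theta_0)\ \text{ for }j\notin J,\qquad|x_j-\mu_j|\le2d_j\ \text{ for }j\in J.\tag{2}$$

**Lemma 1.** *If $J=\varnothing$, then either the recorded set is $U^*$, or step 2 pulls an arm $j$ with $G_j\le6\beta_j$.*

*Proof.* Apply Proposition 2 with $x'=\mu$ and $\theta=\theta_0$. If no arm is unsettled, then $R_{U^*}(x)<\min_ja_j$, so $U^*$ cannot differ on any arm from a maximizer of $x$. Otherwise, the pulled arm has $a_j\le\theta_0=4\beta_j$, and hence $G_j\le6\beta_j$. □

**Lemma 2.** *If $J\ne\varnothing$, then $\mathrm{cost}(w)\ge1/(6144X)$, where $X=\min\{MH,\overline H\log(eK)\}$.*

*Proof.* **Step 1.** Take $j\in J$ with the largest $d_j$. By (2), Proposition 2 applies with $x'=\mu$ and $\theta=4d_j>a_j$. The first $\mathrm{rank}(j)$ arms therefore have simplicity at most $6d_j$, so $\overline H\ge\mathrm{rank}(j)/(36d_j^2)$. This gives

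$$\mathrm{cost}(u)\ge\frac1{36\,\overline H\log(eK)}.$$

Each $p^m$ and $q^m$ has weight at least $1/(8M)$ in $w$. It remains to find one whose cost is at least $1/(768H)$.

**Step 2.** Let $E=(\sum_{j\in J}d_j^2)^{1/2}$. Since $d_j>a_j/4$ on $J$, every level $m$ satisfies

$$\mathrm{cost}(p^m)\ge\frac{\sum_{j\in J}\min(\theta_m^2/16,\,d_j^2)}{\psi(\theta_m)}\ge\frac{\min(\theta_m^2/16,\,E^2)}{\psi(\theta_m)}.\tag{3}$$

We have $4E>\theta_0$. Let $m\le M$ be the largest level with $\theta_m\le4E$, and write

$$\psi=\psi(\theta_m),\quad p=p^m,\quad\bar a_i=\max(a_i,\theta_m),\quad L_i=\max_{j\in Z_i^m}d_j.$$

Set $r=r(k_m)$ if $m<M$, and $r=\infty$ if $m=M$. We claim that for all $i$,

$$|Z_i^m|\le k_m\le\psi\qquad\text{and}\qquad G_i\le4\max\{\bar a_i,\ L_i,\ E/\sqrt r\}.\tag{4}$$

Suppose first that $m<M$. The size bound follows from the definition of $r$. Let $x'$ equal $x$ on $J$ and $\mu$ elsewhere. Then

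$$G_i\overset{(a)}\le G_i(x')+2\max\{L_i,E/\sqrt r\}\overset{(b)}\le\tfrac32\bar a_i+2\max\{L_i,E/\sqrt r\}.$$

Here **(a)** uses Proposition 3 and (2): an exchange through $i$ either lies in $Z_i^m$, or has size at least $r$, in which case we apply Cauchy–Schwarz. Inequality **(b)** is Proposition 2.

If $m=M$, we are in tuning (b), because $\theta_M=\infty$ in tuning (a). Monotonicity of $r(\cdot)$ gives $k_{s+t}\ge k_sk_t$, so $k_M\ge(D+1)^7\ge4D^5$. Proposition 4 gives $G_i\le a_i+1/n+L_i$, and $1/n\le\theta_0/4$. This proves (4).

**Step 3.** Assign each arm to a term attaining the maximum in (4). One of the three classes, say $I$, has $p(I)\ge1/3$. Note that $p_i\le1/\psi$ for all $i$.

**Case 1)** $G_i\le4\bar a_i$ on $I$. Then $H\ge\sum_{i\in I}1/(16\bar a_i^2)\ge\psi/(48\theta_m^2)$. By (3),

$$\mathrm{cost}(p^m)\ge\frac{\theta_m^2}{16\psi}\ge\frac1{768H}.$$

**Case 2)** $G_i\le4L_i$ on $I$. Then

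$$\mathrm{cost}(q^m)\ge\frac1{16\psi}\sum_{i\in I}p_iG_i^2\overset{(a)}\ge\frac{(\sum_{i\in I}\sqrt{p_i})^2}{16\psi H}\overset{(b)}\ge\frac1{144H},$$

where **(a)** is Cauchy–Schwarz and **(b)** uses $\sqrt{p_i}\ge p_i\sqrt\psi$.

**Case 3)** $G_i\le4E/\sqrt r$ on $I$. Then $r<\infty$, so $m<M$. Since $|I|\ge\psi/3\ge k_m/3$, we get

$$H\ge\frac{k_mr}{48E^2}=\frac{k_{m+1}}{48E^2}.$$

Also $\theta_{m+1}>4E>\theta_0$, so the definition of $\theta_{m+1}$ gives $\psi(\theta_{m+1})\le k_{m+1}$. By (3), $\mathrm{cost}(p^{m+1})\ge E^2/k_{m+1}\ge1/(48H)$. □

### B.2 The total deviation

Let $\eta_{j,s}$ be the average of the first $s$ rewards of arm $j$, minus $\mu_j$. Put

$$\Xi=\sum_j\Xi_j,\qquad\Xi_j=\sum_{s=1}^n(|\eta_{j,s}|-\beta(s))_+^2.$$

**Lemma 3.** *With either tuning, $\mathbb Ee^{\Xi/16}\le(en)^{K/8}$. With tuning (a), $\mathbb Ee^{\Xi/32}\le2$ whenever $n\ge K$ and $n$ exceeds an absolute constant.*

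*Proof.* Write $(\eta_{j,s})_{s\le n}=\Pi\xi$, where $\xi$ lists the centered rewards and $\Pi$ forms running averages. By Hardy's inequality, the singular values $\varsigma_k$ of $\Pi$ are at most $2$. Moreover, $\sum_k\varsigma_k^2=\sum_{s\le n}1/s\le\log(en)$. As in Hsu et al. [2012], introduce an independent standard Gaussian vector $g$. Hoeffding's lemma gives

$$\mathbb Ee^{\Xi_j/16}\le\mathbb Ee^{\|\Pi\xi\|^2/16}=\mathbb Ee^{\langle g,\Pi\xi\rangle/\sqrt8}\le\mathbb Ee^{\|\Pi^\top g\|^2/16}=\prod_k(1-\varsigma_k^2/8)^{-1/2}\le(en)^{1/8}.$$

Independence of the arms proves the first claim.

With tuning (a), Hoeffding's inequality and a union bound give $\mathbb P(\Xi_j>0)\le2n^{-3}$. By Cauchy–Schwarz, $\mathbb Ee^{\Xi_j/32}\le1+(en)^{1/16}\sqrt{2n^{-3}}$. The product of at most $n$ such factors is at most $2$ for large $n$. □

### B.3 Proof of Theorem 1

If the returned set is wrong, at least half of the rounds record a wrong set. Consider those among them with $J=\varnothing$. With tuning (a), Lemma 1 shows that each pulls an arm with $T_j\le288H_j\log n$, so there are at most $288H\log n$ of them. With tuning (b) there are none, since $n>6\sqrt H$. Because $K\le H$ and $n\ge cH\log n$, at least $n/8$ rounds have $J\ne\varnothing$ when $c$ is large enough.

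Now fix $j$ and $s$. Among the rounds that start with $T_j=s$, only the last can pull arm $j$. The total credit added to $j$ in these rounds is therefore less than $2$. Summing over $j$ and $s$ and using Lemma 2, an error implies

$$2\,\Xi\ge\sum_{\text{rounds}}\mathrm{cost}(w)\ge\frac n{8\cdot6144X}.$$

Both bounds follow from Lemma 3 and Markov's inequality. □

## C Tools for the Lower Bounds

The following inequality is due to Degenne [2023], building on Carpentier and Locatelli [2016]. We include its short proof.

**Lemma 4.** *Let $\mu\in\mathbb R^K$ have a unique maximizer. For each $j$ in a set of arms, let $\lambda^j$ differ from $\mu$ only at $j$, by $\delta_j$, and have a different unique maximizer. Then*

$$\Gamma(\mathcal C)\ge\frac34\sum_j\frac1{\delta_j^2H(\lambda^j)}.$$

*Proof.* The sum is invariant under scaling, so assume that all means lie in $[-1/2,1/2]$. Use rewards in $\{-1,1\}$. The divergence between the two distributions of arm $j$ is then at most $4\delta_j^2/3$. Data processing gives

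$$\tfrac43\delta_j^2\,\mathbb E_\mu T_j\ge(1-e_n(\mu))\log\frac1{e_n(\lambda^j)}-\log2.$$

A strategy that attains $\gamma$ in Definition 1 therefore has $\liminf\mathbb E_\mu T_j/n\ge3/(4\gamma\delta_j^2H(\lambda^j))$. Summing over $j$ proves the lemma. □

*Reflecting by $W$* means replacing every $U\in\mathcal C$ by $U\oplus W$ and negating the rewards on $W$. This preserves $H$, the price, the exchanges and the face structure. The next proposition transfers the best-arm construction to a face.

**Proposition 5.** *Suppose that a face of $\mathrm{conv}(\mathcal C)$ has vertices $V_t=W\oplus P_t$, $0\le t\le m$, at pairwise distance at most $\ell$, with $m\ge1$. Suppose that the $P_t$ are disjoint and $P_1,\dots,P_m$ are nonempty. Then $\Gamma(\mathcal C)\ge\log(m+1)/(16\ell^3)$.*

*Proof.* Reflect so that $W=\varnothing$. Take a vector whose maximizers are exactly the $V_t$, with all other sets lower by at least $1$. For each $t\ge1$, choose $j_t\in P_t$ and lower its mean by $t\varepsilon$. Call the result $\mu$, and obtain $\lambda^t$ by raising arm $j_t$ by $2t\varepsilon$. For small $\varepsilon$, the unique maximizers are $V_0$ and $V_t$, respectively.

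Under $\lambda^t$, compare each set with $V_t$. The simplicities are at least $(s+t)\varepsilon/\ell$ on $P_s$ for $s\ne t$, at least $t\varepsilon/\ell$ on $P_t$, and at least $1/(2K)$ elsewhere. Since $|P_s|\le\ell$, this gives $\varepsilon^2H(\lambda^t)\le3\ell^3/t$ for small $\varepsilon$. Lemma 4 yields $\Gamma(\mathcal C)\ge\sum_{t=1}^m1/(16\ell^3t)$. □

## D Planning Trees: Proof of Theorem 2

We divide the leaves into tiers, each of which adds a constant to the price. We then count the tiers. Let $\tau(v)=\min\{t:B_t\ge v\}$, and note that $A\ge1$.

**Proposition 6.** *Let $1=n_0<\dots<n_L\le B_h$ be integers with $n_m\ge2\tau(n_m)^3n_{m-1}$. Then $\Gamma(\mathcal C)\ge L/(264A)$.*

*Proof.* **Step 1: the instances.** Number the leaves $0,1,\dots$ from left to right, and identify paths with their leaves. Each edge is *owned* by the leftmost leaf below it. A leaf $v\ge1$ owns the lowest $t(v)$ edges of its path, where $t(v)$ is the height of the lowest common ancestor of $v-1$ and $v$. Since $B_{t(v)-1}$ divides $v$,

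$$\sum_{1\le v<N}t(v)^7\le\sum_t\frac{Nt^7}{B_{t-1}}\le AN.\tag{5}$$

Tier $m$ consists of the leaves $n_{m-1}\le v<n_m$, and tier $L+1$ of the leaves $v\ge n_L$. Let $\varepsilon_m=\kappa^m$, where $\kappa=2h^3\sqrt K$.

For each $v$ in tier $m$, give the highest edge owned by $v$ the mean $-\varepsilon_m/t(v)^2$. All other edges, namely those leading to a first child, have mean $0$. This defines $\mu$, whose unique maximizer is path $0$.

Fix $v$ in tier $m\le L$. The negative edges of its path have distinct heights and are owned by leaves at most $v$. Its value therefore exceeds $-2\varepsilon_m$. Obtain $\lambda^v$ by raising its last edge by $3\varepsilon_m$. Under $\lambda^v$, path $v$ has value greater than $\varepsilon_m$ and every other path has value at most $0$.

**Step 2: the complexity of $\lambda^v$.** Put $\tau=\tau(n_m)$. Comparing with path $v$ gives two bounds:

- A path $U$ ending at a leaf at least $n_m$ has $R_U\ge\varepsilon_{m+1}/(2h^3)$.
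- Every path $U\ne v$ has $R_U\ge\varepsilon_m/(2\tau)$. Indeed, the paths not covered by the first bound are within distance $2\tau$ of $v$.

The simplicity $G_i(\lambda^v)$ is the least $R_U$ over paths that disagree with $v$ on $i$. We distinguish three kinds of arms.

**Case 1)** The arm is owned by a leaf at least $n_m$, or lies on path $0$ above height $\tau$. Every disagreeing path ends at a leaf at least $n_m$. These arms contribute at most $4Kh^6/\kappa^2=1$ to $\varepsilon_m^2H(\lambda^v)$.

**Case 2)** The arm is one of the lowest $\tau$ edges of path $0$ or path $v$, or is owned by a leaf in an earlier tier. By (5), there are at most $2\tau+An_{m-1}$ such arms. Each contributes at most $4\tau^2$.

**Case 3)** The arm is off path $v$ and is owned by a leaf $v'$ in tier $m$. A path through it uses the negative edge owned by $v'$. Reroute this path along first children, starting at height $t(v')$. This changes $2t(v')$ arms and gains at least $\varepsilon_m/t(v')^2$. Hence $G_i\ge\varepsilon_m/(2t(v')^3)$. As $v'$ owns $t(v')$ arms, (5) bounds the total contribution by $4An_m$.

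Altogether,

$$\varepsilon_m^2H(\lambda^v)\le1+8\tau^3+4A\tau^2n_{m-1}+4An_m\le11An_m.$$

**Step 3: summation.** Tier $m$ has at least $n_m/2$ leaves, and distinct leaves have distinct last edges. Lemma 4 gives

$$\Gamma(\mathcal C)\ge\frac34\sum_{m=1}^L\frac{n_m/2}{9\cdot11An_m}=\frac L{264A}.\qquad\square$$

*Proof of Theorem 2.* Put $h_g=2^{2^g-1}$ for $g\ge0$. Group $g$ consists of the heights $t\le h$ with $h_g\le t<h_{g+1}$. Let $N$ be the number of nonempty groups, and define

$$y_g=\sum_{t\text{ in group }g}\log_2b_t,\qquad Y=\sum_{g<N}2^{-g}y_g.$$

In group $g$ we have $2^g\le\log_22t<2^{g+1}$. Thus $Y$ is within a factor $2$ of the sum in the theorem.

For $1\le g<N$, the assumption gives $B_{h_g-1}\ge h_g^7/A$, that is,

$$y_0+\dots+y_{g-1}\ge7(2^g-1)-\log_2A.$$

Multiplying by $2^{-g}$ and summing over $g$ yields $Y\ge7(N-1)-7-\log_2A$. Hence

$$N\le Y/7+2+\tfrac17\log_2A.\tag{6}$$

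The first height $t_1$ with $b_{t_1}\ge2$ satisfies $t_1^7\le A$, so $Y=\Omega_A(1)$. Paths $0$ and $1$ span a face and are at distance $2t_1$. Proposition 5 therefore also gives $\Gamma(\mathcal C)=\Omega_A(1)$.

**Lower bound.** For each group $g$, list the numbers

$$B_{h_g-1}\,2^{6\cdot2^gs},\qquad1\le s\le\lfloor y_g/(6\cdot2^g)\rfloor.$$

Each such number $v$ has $\tau(v)<h_{g+1}$, so $2\tau(v)^3\le2^{6\cdot2^g}$. The concatenated lists, preceded by $n_0=1$, satisfy the condition of Proposition 6. By (6), their length is at least $Y/6-N\ge Y/42-O_A(1)$. Together with $\Gamma(\mathcal C)=\Omega_A(1)$, this gives $\Gamma(\mathcal C)=\Omega_A(Y)$.

**Upper bound.** An exchange of size less than $2t$ lies in a subtree of height $t-1$, which has at most $tB_{t-1}$ edges. So $k\ge h_gB_{h_g-1}$ implies $r(k)\ge2h_g=2^{2^g}$.

Once the recursion has reached $h_gB_{h_g-1}$, it therefore reaches $h_{g+1}2^{y_g}B_{h_g-1}$ within $2^{-g}y_g+2$ further steps. It starts at $1=h_0B_0$, and the last target is $h_NB_h>K$. Hence $\Lambda(K)\le Y+2N=O_A(Y)$. Theorem 1 completes the proof. □

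## E Bounded Width: Proof of Theorem 3

The main task is to show that a large local degree forces a simplex face of polynomially related size.

Throughout this appendix, all exchanges have size at most $\ell$. A *restriction* is a nonempty subfamily of $\mathcal C$ obtained by prescribing the membership of some arms. Every restriction is the vertex set of a face. We use two standard facts.

- Among more than $\ell!\,m^\ell$ distinct sets of size at most $\ell$, some $m+1$ form a *sunflower*: they consist of a common core and pairwise disjoint petals [Erdős and Rado, 1960]. At most one petal is empty.
- A digraph with out-degrees at most $d$ has an independent set containing at least a $1/(2d+1)$ fraction of its vertices.

### E.1 Nearby sets and simplex faces

**Proposition 7.** *For $U,V\in\mathcal C$ and $Y\subseteq U\oplus V$, there is $W\in\mathcal C$ with $Y\subseteq U\oplus W\subseteq U\oplus V$ and $|U\oplus W|\le\ell|Y|$.*

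*Proof.* For $j\in Y$, take a minimal $S$ with $j\in S\subseteq U\oplus V$ and $U\oplus S\in\mathcal C$. By minimality, $S$ is an exchange, so $|S|\le\ell$. Move to $U\oplus S$ and repeat with an arm of $Y$ that has not yet been flipped. □

Note that $W$ belongs to every restriction containing $U$ and $V$. The next proposition gives two ways to find a simplex face.

**Proposition 8.** *(i) Suppose that every vertex of a face contains at most one arm of a set $X$, and each arm of $X$ lies in some vertex of the face. Then $|X|\le\sigma$.*

*(ii) For every set $W\notin\mathcal C$, there is a set of at most $\sigma$ arms on which no member of $\mathcal C$ agrees entirely with $W$.*

*Proof.* (i) Take generic weights $y$. For $j\in X$, let $V_j$ be the best vertex of the face that contains $j$. Add $y_0-y(V_j)$ to the weight of each $j\in X$, where $y_0$ is large. The maximizers on the face are now exactly the $V_j$. They are affinely independent, since their projections on $X$ are distinct unit vectors.

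(ii) Take a minimal set $X$ on which no member agrees entirely with $W$. For each $j\in X$, some member disagrees with $W$ on $X$ only at $j$. The members with exactly one disagreement minimize the number of disagreements, so they form a face. Reflect by $W$ and apply (i). □

### E.2 Sets that cannot be chosen together

We next bound the size of a collection whose elements are individually available but cannot be combined in large numbers. We begin with single arms.

**Proposition 9.** *Suppose that each arm of $X$ lies in a member of a restriction $\mathcal F$, and no member contains more than $s$ arms of $X$. Then $|X|\le((s+1)\sigma)^\ell$.*

*Proof.* **Step 1.** We first prove by induction that $|X|\le\sigma+\dots+\sigma^s\le\sigma^{s+1}$. For $s=0$, the set $X$ is empty.

For $s\ge1$, take a maximal $X_0\subseteq X$ in which no two arms share a member of $\mathcal F$. Proposition 8(i) gives $|X_0|\le\sigma$. Every other arm of $X$ shares a member with some $j\in X_0$. For each $j$, apply the induction hypothesis to these arms, in the restriction to members containing $j$.

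**Step 2.** Let $V\in\mathcal F$ maximize $|V\cap X|$. For $j\in X\setminus V$, Proposition 7 gives $V_j\in\mathcal F$ that contains $j$ and is within distance $\ell$ of $V$. The set $Y_j=(V\cap X)\setminus V_j$ has at most $\ell-1$ arms, so it takes at most $(s+1)^{\ell-1}$ values.

Fix a value $Y$, and restrict to members containing $(V\cap X)\setminus Y$. By the choice of $V$, each has at most $\ell-1$ arms of $X\setminus V$. Step 1 shows that at most $\sigma^\ell$ arms have $Y_j=Y$. Thus

$$|X|\le s+(s+1)^{\ell-1}\sigma^\ell\le((s+1)\sigma)^\ell.\qquad\square$$

**Proposition 10.** *Let $P_1,\dots,P_m$ be disjoint, possibly empty, sets of size at most $p\le\ell$. Suppose that each is contained in a member of a restriction $\mathcal F$, and no member contains $P_t$ for more than $\ell^2$ indices $t$. Then $m\le\sigma^{O_\ell(1)}$.*

*Proof.* We construct a bound $m_p$ by induction on $p$, starting from $m_0=\ell^2$. Discard the empty sets, of which there are at most $\ell^2$, and choose $j_t\in P_t$ in each of the others. Let $V\in\mathcal F$ contain as many of the $j_t$ as possible, say those with $t\in I$. Proposition 9 gives

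$$m\le\ell^2+((|I|+1)\sigma)^\ell.$$

For $t\in I$, Proposition 7 provides $V_t\in\mathcal F$ with $P_t\subseteq V_t$ and $|V\oplus V_t|\le\ell^2$. Draw an arc from $t$ to $s\in I$ if $j_s\notin V_t$. The out-degrees are at most $\ell^2$, so there is an independent set $I'$ with $|I'|\ge|I|/(2\ell^2+1)$.

Restrict to members containing $j_s$ for all $s\in I'$. This restriction contains each $V_t$ with $t\in I'$. The sets $P_t\setminus\{j_t\}$, $t\in I'$, therefore satisfy the hypothesis with $p-1$, and $|I|\le(2\ell^2+1)m_{p-1}$. Since $\sigma\ge2$, at most $\ell$ steps of this recursion give $\sigma^{O_\ell(1)}$. □

**Lemma 5.** $D\le\sigma^{O_\ell(1)}$.

*Proof.* Let $U$ and $i$ attain $D$, and reflect so that $U=\varnothing$. At least $D/\ell$ exchanges at $U$ contain $i$. Let the largest sunflower among them have $m+1$ members, so that $D\le\ell\cdot\ell!\,(m+1)^\ell$.

It suffices to bound $m$, and we may assume that $m>\sigma$. We then have a core $Z\ni i$ and disjoint nonempty petals $P_1,\dots,P_m$. Each $Z\cup P_t$ belongs to $\mathcal C$ and is independent of $\varnothing$.

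**Step 1.** We have $Z\in\mathcal C$. Otherwise, the set given by Proposition 8(ii) for $Z$ would have to meet all $m>\sigma$ petals. Independence now implies that $P_t\notin\mathcal C$ for every $t$.

**Step 2.** Let $X_t$ be the set given by Proposition 8(ii) for $P_t$. Draw an arc from $t$ to $s\ne t$ if $X_t$ meets $P_s$. Choose an independent set $I$ with $|I|\ge m/(2\sigma+1)$. Let $\mathcal F$ be the restriction to subsets of $Z\cup\bigcup_{t\in I}P_t$.

A member of $\mathcal F$ that avoids $Z$ cannot contain any $P_t$, since it would then agree with $P_t$ on $X_t$.

**Step 3.** Let $V\in\mathcal F$. Apply Proposition 7 from $V$ towards $\varnothing$, with $Y=V\cap Z$. Deleting at most $\ell^2$ arms from $V$ gives a member of $\mathcal F$ that avoids $Z$. By Step 2, this deletion meets every petal contained in $V$. Hence $V$ contains at most $\ell^2$ petals.

Each $P_t$ with $t\in I$ lies in the member $Z\cup P_t$. Proposition 10 gives $|I|\le\sigma^{O_\ell(1)}$, which bounds $m$. □

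### E.3 Proof of Theorem 3

Theorem 1 and Lemma 5 give

$$\Gamma(\mathcal C)=O(\log2D)=O_\ell(\log\sigma).$$

For the reverse bound, take a simplex face with $\sigma$ vertices. Any two of them, $U$ and $V$, span an edge of the polytope. They are therefore independent, because a different pair $U\oplus S$, $V\oplus S$ would have the same midpoint. Thus all pairwise distances are at most $\ell$.

Fix one vertex $V_*$, and consider the $\sigma$ sets $V\oplus V_*$. Let their largest sunflower have $m+1$ members. Then $m\ge1$ and $\sigma\le\ell!\,(m+1)^\ell$. The corresponding vertices span a face of the simplex that satisfies the hypotheses of Proposition 5. Hence

$$\Gamma(\mathcal C)\ge\frac{\log(m+1)}{16\ell^3}=\Omega_\ell(\log\sigma).\qquad\square$$
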